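# Mixed Poisson additive models with non-random sample selection and an unknown copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula sample selection models ask the analyst to choose a copula, an outcome distribution and, in practice, a covariate that affects selection only. We study counts that follow a Poisson regression with multiplicative heterogeneity of unknown distribution. The count is joined to a probit selection equation by an unknown smooth copula under which every outcome rank can be selected. Both predictors are additive and may contain the same covariates. Suppose that three continuous covariates have, at some point, pairwise non-proportional effects on the two predictors. We prove that the covariate effects and the population distribution of the positive counts are then identified. Under a tail condition met by the usual count models, the effects can be estimated at the minimax rate of an additive model without selection. For linear predictors, with a smoother copula and covariate density, the slopes are root-$n$ estimable. Without additivity, and among laws meeting the tail condition, identification holds along any level set of the selection probability on which the outcome predictor fills an interval, unless the counts are geometric, possibly with extra zeros. The intercept is not identified in general.

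**Key Words:** copula, count data, exclusion restriction, generalized additive model, minimax rate, mixed Poisson distribution, non-random sample selection.

## 1 Introduction

Numbers of doctor visits, insurance claims or patents are often recorded only for units that have selected themselves into the sample. When selection and outcome remain dependent given the covariates, a regression fitted to the recorded counts does not describe the population. A sample selection model corrects the fit by specifying the dependence. The difficulty is that the correction may owe more to this specification than to the data.

Heckman (1979) assumed bivariate normality, and Smith (2003) replaced it by Archimedean copulae. Wojtyś and Marra (2015) combined a parametric copula with an exponential family outcome and additive predictors. For penalized splines of degree $p$ they gave a mean squared error of order $n^{-(2p+2)/(2p+3)}$. Their framework was developed by Wojtyś, Marra and Radice (2018) and, for counts, by Marra and Wyszynski (2016) and Wyszynski and Marra (2018). Other parametric models for selected counts are due to Terza (1998) and Azzalini, Kim and Kim (2019). Morozov (2026) proves identification of a Poisson selection model without an exclusion restriction, assuming jointly normal errors.

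Methods that leave the dependence unspecified need something in its place. Das, Newey and Vella (2003) and Newey (2009) use an excluded covariate; see Jochmans (2015) for a semiparametric treatment of multiplicative errors. Without exclusion, the slopes of the semiparametric linear model have singular information (Chamberlain, 1986) and are in general only set identified (Honoré and Hu, 2020). D'Haultfœuille and Maurel (2013) restore identification by assuming that selection ceases to depend on the covariates as the outcome tends to infinity. Escanciano, Jacho-Chávez and Lewbel (2016), Pan and Zhang (2024) and Kim and Lee (2025) use a nonlinearity of the selection equation that the outcome index cannot reproduce. No such nonlinearity is available when both predictors range over the same additive class. Discreteness is usually seen as a further obstacle, because discrete margins do not determine a copula (Genest and Nešlehová, 2007).

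This paper shows that discreteness can supply the missing information. We take the model of Wojtyś and Marra (2015) with a mixed Poisson outcome and let both the copula and the mixing distribution be nonparametric. The covariates are bounded and none needs to be excluded. Under a rank condition on the predictors, and smoothness and positivity conditions on the copula, the outcome predictor is identified up to a constant (Theorem 1). If ratios of successive count probabilities converge, it can be estimated at the optimal rate for generalized additive models without selection (Theorem 2; cf. Stone, 1986). Linear predictors give root-$n$ estimable slopes under further smoothness (Theorem 3). Theorem 4 drops additivity and isolates the geometric law as the only exception among laws with convergent ratios.

The proofs study maps that match the tail probabilities of successive counts. Iterated quantile matching was used for continuous outcomes by D'Haultfœuille and Février (2015) and Torgovitsky (2015), and the passage from maps near the identity to vector fields is familiar in dynamics (Nakai, 1994). The new point is the interaction of these maps with the differential equation that all Poisson mixtures satisfy.

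Section 2 recalls why the classical model is not identified. Section 3 defines the count model and Section 4 the estimators. Section 5 states and proves the theorems. Section 6 gives two examples that delimit them, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Classical sample selection model

Let $Y_1$ be the selection indicator, with $\mathbb P(Y_1=1\mid x)=p(x)=\Phi(\eta_1(x))$. Let $Y_2^*=e^{\eta_2(x)}\varepsilon$ be a continuous outcome, where $\log\varepsilon$ has survival function $S$. If $C$ is the survival copula of the latent selection variable and the outcome, the data determine
$$
\mathbb P(Y_1=1,\ \log Y_2^*>w\mid x)=C\big(p(x),S(w-\eta_2(x))\big).\tag{1}
$$

When $C$ is unknown, (1) does not determine the covariate effects, even if $S$ is known. Take $S$ logistic, $C(u,v)=uv$ and $\eta_1$ bounded. Let $\psi\in C_c^\infty(0,1)$ agree with $\Phi^{-1}$ on the range of $p$, and put
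$$
\tilde C(u,v)=u\,S\big(S^{-1}(v)+b\psi(u)\big).
$$
Since $|S''/S'|\le1$, this is a smooth copula with positive density for small $|b|$. The pair $(\tilde C,\eta_2+b\eta_1)$ gives the same function (1) as $(C,\eta_2)$. Neither additivity nor linearity rules out the second pair. We shall see that this ambiguity disappears for counts.

## 3 Generalized additive sample selection model for counts

### 3.1 Random component

Let $H$ be a distribution on $[0,\infty)$ with $\pi=H((0,\infty))>0$. For $y\in\mathbb R$ define the mixed Poisson probabilities and their tails,
$$
f_k(y)=\int \frac{(ze^y)^k}{k!}\exp(-ze^y)\,H(dz),\qquad u_k(y)=\sum_{l\ge k}f_l(y).\tag{2}
$$
Let $(U,V)$ be independent of the covariate vector $X$, with a copula $C$ as its distribution function. The model is
$$
Y_1=\mathbb 1\{U\le p(X)\},\qquad \{Y_2^*\ge k\}=\{V\le u_k(\eta_2(X))\},\qquad Y_2=Y_1Y_2^*,\tag{3}
$$
where $p=\Phi(\eta_1)$. This is the construction of Wojtyś and Marra (2015), written with the survival copula. The parameter is $\theta=(\eta_1,\eta_2,H,C)$. The law of $(Y_1,Y_2)$ given $X=x$ is described by
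$$
G_0(x)=p(x),\qquad G_k(x)=\mathbb P(Y_2\ge k\mid x)=C\big(p(x),u_k(\eta_2(x))\big),\quad k\ge1.\tag{4}
$$

For every $H$ and $k\ge1$,
$$
u_k'=kf_k=k(u_k-u_{k+1}),\qquad f_k'=kf_k-(k+1)f_{k+1}.\tag{5}
$$
Each $u_k$ is a real analytic increasing diffeomorphism from $\mathbb R$ onto $(0,\pi)$. Hence
$$
s_k=u_{k+1}^{-1}\circ u_k
$$
is an analytic increasing diffeomorphism of $\mathbb R$, and $s_k(y)>y$. These maps eliminate the copula: if $p(x')=p(x)$ and $\eta_2(x')=s_k(\eta_2(x))$, then $G_{k+1}(x')=G_k(x)$ for every $C$.

#### 3.1.1 Regular mixing distributions

Put $r_k=f_{k+1}/f_k$. We call $H$ *regular* if $r_k(y)$ converges as $k\to\infty$ for every $y$. See Willmot (1990) for the tail behaviour of Poisson mixtures.

Every $H$ with bounded support is regular, since then $r_k(y)=O(1/k)$. So is every $H$ that has a positive $C^1$ density $\varrho$ on a half-line with $\varrho'/\varrho\to-\lambda\in[-\infty,0]$. Indeed, integration by parts in (2) gives $r_k(y)\to e^y/(e^y+\lambda)$. The regular laws therefore generate the Poisson, negative binomial, Delaporte, Poisson–inverse Gaussian, Sichel and Poisson–lognormal models with constant shape parameters. They also generate all finite Poisson mixtures, and the zero-inflated versions of all these models.

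### 3.2 Systematic component

Except in Theorem 4, the covariates lie in $[0,1]^D$ and
$$
\eta_1(x)=\sum_{j=1}^D\eta_{1j}(x_j),\qquad \eta_2(x)=\sum_{j=1}^D\eta_{2j}(x_j).
$$
We write $\gamma_j=(\eta_{1j},\eta_{2j})$ for the pair of effects of the $j$th covariate, and $\|\cdot\|$ for the norm of $L^2([0,1]^D)$. A constant in $\eta_2$ can be absorbed into the scale of $H$, so we measure error by
$$
d(\eta_2,\tilde\eta_2)=\inf_{c\in\mathbb R}\|\tilde\eta_2-\eta_2-c\|.
$$
Its square is the sum of the integrated squared errors of the centred components.

## 4 Some estimation details

We observe $n$ independent copies $(X_i,Y_{1i},Y_{2i})$. Put $Z_{i0}=Y_{1i}$ and $Z_{ik}=\mathbb 1\{Y_{2i}\ge k\}$, so that $\mathbb E(Z_{ik}\mid X_i)=G_k(X_i)$. Let $\Theta$ be the parameter set defined in Section 5.

Fix weights $0\le\omega_k\le\bar\omega_k$. The numbers $\bar\omega_k>0$ depend only on the constants in the assumptions and are specified in the proofs. All weights may be positive. Setting $\omega_k=0$ for $k>m$ amounts to top-coding the counts at $m$. Let $\Theta(\epsilon)$ be a smallest $\epsilon$-net of $\Theta$ for the pseudometric $(\sum_k\omega_k\|G_k-\tilde G_k\|_\infty^2)^{1/2}$.

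For additive predictors of smoothness $\nu$, the estimator $\hat\theta$ minimizes
$$
\sum_{i=1}^n\sum_{k\ge0}\omega_k\{Z_{ik}-G_k(X_i)\}^2\quad\text{over }\Theta(n^{-\nu/(2\nu+1)}).\tag{6}
$$
For linear predictors, fix an integer $J>D/2$ and let $\mathcal B$ be the unit ball of $C^J([0,1]^D)$. The estimator then minimizes
$$
\sum_{k\ge0}\omega_k\sup_{\chi\in\mathcal B}\Big|\frac1n\sum_{i=1}^n\{Z_{ik}-G_k(X_i)\}\chi(X_i)\Big|\quad\text{over }\Theta(n^{-1/2}).\tag{7}
$$

## 5 Asymptotic theory

Objects belonging to a second parameter $\tilde\theta$ carry a tilde. Fix $\nu>1$, $L>1$ and a function $M:(0,1/2)\to[1,\infty)$. We use the following assumptions.

**A1.** $X$ has a density on $[0,1]^D$ with values in $[1/L,L]$.

**A2.** Every $\eta_{ij}$ has Hölder norm of order $\nu$ at most $L$.

**A3.** There are a point $x^*\in[0,1]^D$ and three covariates such that $|\det(\gamma_i'(x_i^*),\gamma_j'(x_j^*))|\ge1/L$ for any two of them.

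**A4.** On each square $[\epsilon,1-\epsilon]^2$, the copula has Hölder norm of order $2\nu$ at most $M(\epsilon)$, and $\partial_vC\ge1/M(\epsilon)$.

**A5.** $\int z\,H(dz)\le L$ and $H([1/L,\infty))\ge1/L$.

The set $\Theta$ consists of all parameters satisfying A2–A5. Assumption A3 allows every covariate to affect both equations everywhere. In A4, $\partial_vC(p,v)$ is the probability of selection at outcome rank $v$. No bound is imposed at the edges of the unit square, so the normal, Clayton, Joe, Frank, Gumbel and AMH copulae and their rotations satisfy A4 for suitable $M$.

**Theorem 1.** *Assume A1. If $\theta,\tilde\theta\in\Theta$ give the same law of $(X,Y_1,Y_2)$, then $\tilde\eta_2-\eta_2$ is constant and*
$$
\tilde{\mathbb P}(Y_2^*=k\mid x)=(\tilde\pi/\pi)\,\mathbb P(Y_2^*=k\mid x)\qquad\text{for all }x\text{ and all }k\ge1.
$$
*Thus the law of $Y_2^*$ given $x$ and $Y_2^*>0$ is identified. Among mixing distributions without an atom at zero, the whole law of $Y_2^*$ given $x$ is identified.*

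**Theorem 2.** *Assume A1, and let $H_0$ be regular and satisfy A5. There are a weak neighbourhood $\mathcal N$ of $H_0$, an integer $m$ and a constant $A$ with the following properties.*

*(i) For all $\theta,\tilde\theta\in\Theta$ with $H\in\mathcal N$,*
$$
d(\eta_2,\tilde\eta_2)\le A\sum_{k=0}^m\|\tilde G_k-G_k\|.\tag{8}
$$

*(ii) If $\omega_0,\dots,\omega_m>0$, the estimator (6) satisfies*
$$
\sup_{\theta\in\Theta:\,H\in\mathcal N}\mathbb E_\theta\, d(\eta_2,\hat\eta_2)^2=O\big(n^{-2\nu/(2\nu+1)}\big).
$$

*(iii) Suppose that $\Theta$ contains a point with mixing distribution $H_0$, the independence copula, and strict inequalities in A2 and A3. Then no estimator has a maximal risk of smaller order.*

*(iv) If $H=H_0$ is known and $\Theta$ is restricted accordingly, (i) and (ii) hold with the $L^2$ distance in place of $d$.*

**Theorem 3.** *Restrict $\Theta$ to predictors $\eta_1=\alpha_0+x^T\alpha$ and $\eta_2=\beta_0+x^T\beta$. Replace A3 by the condition that $|\alpha_i\beta_j-\alpha_j\beta_i|\ge1/L$ for some $i,j$. Assume A1, that the density of $X$ has $C^J$ norm at most $L$, and that $2\nu>J+1$. For every regular $H_0$ satisfying A5 there are a weak neighbourhood $\mathcal N$ and an integer $m$ such that, if $\omega_0,\dots,\omega_m>0$, the estimator (7) satisfies*
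$$
\sup_{\theta\in\Theta:\,H\in\mathcal N}\mathbb E_\theta|\hat\beta-\beta|=O(n^{-1/2}).
$$

The last theorem uses none of A1–A5.

**Theorem 4.** *Let two models (3), with arbitrary predictors and regular mixing distributions, give the same law of $(Y_1,Y_2)$ at every $x$ in a set $\mathcal X_0$. Suppose that $p=p_0$ on $\mathcal X_0$ and that $\eta_2(\mathcal X_0)$ is a nondegenerate interval. Suppose also that $\partial_vC(p_0,v)$ and $\partial_v\tilde C(p_0,v)$ are positive for almost every $v$. Then either the conclusions of Theorem 1 hold on $\mathcal X_0$, or both $H$ and $\tilde H$ are mixtures of an exponential distribution and a possible atom at zero.*

The proofs rest on seven lemmas. The first two describe the maps $s_k$.

**Lemma 1.** *For every $H$ we have $s_{k+1}<s_k$, and $s_k(y)\to y$ locally uniformly.*

**Lemma 2.** *Let $H$ be regular. Put $\lambda=\sup\{t:\int e^{tz}H(dz)<\infty\}$, $q(y)=e^y/(e^y+\lambda)$ and $h_k(y)=k(s_k(y)-y)$.*

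*(a) Locally uniformly, $r_k\to q$. If $\lambda<\infty$, then $h_k\to h=\log(1/q)/(1-q)$, with $h=1$ when $\lambda=0$. If $\lambda=\infty$, then $h_k\sim\log(1/r_k)\to\infty$.*

*(b) For $y$ in a compact set and $k$ large, $f_k(y)/f_{k+1}(y')$ is bounded uniformly in $k$, $y$ and $y'\in[s_k(y),s_k(s_k(y))]$.*

For a bounded open interval $I$, let $I_k=I\cap s_k^{-1}(I)$. By Lemma 1 we can fix $k_0\ge1$ such that $I_k\ne\emptyset$ for all $k\ge k_0$. The next two lemmas give uniqueness for the matching equations and for their linearization.

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb R$ be analytic, and suppose that $\tilde u_{k+1}\circ\varphi\circ s_k=\tilde u_k\circ\varphi$ on $I_k$ for all $k\ge k_0$. Then these identities hold on $\mathbb R$, and $g=\tilde u_k\circ\varphi\circ u_k^{-1}$ does not depend on $k\ge k_0$. If $\varphi(y)=ay+c$, then $a=1$ and $\tilde u_k(\cdot+c)=(\tilde\pi/\pi)u_k$ for all $k\ge1$.*

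**Lemma 4.** *Let $H$ be regular. Suppose that $\delta\in\mathbb R$ and $V_k\in C^\infty(I)$ satisfy, for all $k\ge k_0$,*
$$
V_k'=k(V_k-V_{k+1})+\delta kf_k\ \text{ on }I,\qquad V_{k+1}\circ s_k=V_k\ \text{ on }I_k.\tag{9}
$$
*Then $\delta=0$ and $V_{k_0}\in\operatorname{span}\{1,u_{k_0}\}$.*

For a sequence $H_n$ we write $u_k^n,f_k^n,s_k^n,I_k^n$. If $H_n\to H$ weakly, then by (2) and (5) the first three converge locally uniformly with all derivatives, for each fixed $k$. The index $k_0$ always refers to the limit $H$. For an integer $j\ge0$, $W^j$ denotes the $L^2$ Sobolev space of order $j$, and $W^{-j}$ the dual of the closure of $C_c^\infty$ in $W^j$.

**Lemma 5.** *Let $H_n\to H$ and $a_n\to1$, let $\delta_n$ be bounded, and fix an integer $\ell\ge0$. For $k\ge k_0$ let smooth functions $V_k^n$ satisfy*
$$
(V_k^n)'=a_nk(V_k^n-V_{k+1}^n)+\delta_nkf_k^n,\qquad \|V_{k+1}^n\circ s_k^n-V_k^n\|_{W^{-\ell}(I_k^n)}\to0 .
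$$
*If $V_{k_0}^n$ is bounded in $L^2(I)$, then along a subsequence $\delta_n\to\delta$ and $V_{k_0}^n\to V_{k_0}$ in $L^2(I)$, for some smooth solution of (9).*

**Lemma 6.** *Let $H_n\to H$ with $H$ regular, and let $\tilde H_n\to\tilde H$ with $\tilde\pi>0$. Let $(a_n,b_n,c_n)$ converge, let $d_n>0$ be bounded, and let $T$ be a bounded open interval. Put*
$$
R_k^n(t,y)=\tilde u_{k+1}^n\big(c_n+b_nt+a_ns_k^n(y)\big)-\tilde u_k^n(c_n+b_nt+a_ny).\tag{10}
$$
*Suppose that, for some integer $\ell\ge0$, $\|R_k^n\|_{W^{-\ell}(T\times I_k^n)}=o(d_n)$ for each $k\ge k_0$. Then $|a_n-1|+|b_n|=o(d_n)$. If $\tilde H_n=H_n$, then also $c_n=o(d_n)$.*

**Lemma 7.** *Let $(\eta_1,\eta_2)$ satisfy A2 and A3. For every additive $\zeta\in C^1([0,1]^D)$ and every continuous $\Psi:\mathbb R^2\to\mathbb R$, there are $a,b,c$ with*
$$
\|\zeta-c-b\eta_1-a\eta_2\|\le A\|\zeta-\Psi(\eta_1,\eta_2)\|,\qquad |a|+|b|+|c|\le A\|\zeta\|,
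$$
*where $A$ depends only on $D$, $L$ and $\nu$.*

**Proof of Theorems 1 and 2.** Consider sequences $\theta_n,\tilde\theta_n\in\Theta$. The set defined by A5 is weakly compact. Passing to a subsequence, we may assume that the mixing distributions converge weakly and the predictors converge in $C^1$. We mostly suppress $n$ and write $\Delta_k=\|\tilde G_k-G_k\|$. Constants implied by $\lesssim$ may depend on $k$ and on the sequences, but not on $n$.

*Step 1: reduction to three numbers.* Copulae are 1-Lipschitz in each argument, so
$$
\big\|\tilde C(p,\tilde u_k(\tilde\eta_2))-C(p,u_k(\eta_2))\big\|\le\Delta_0+\Delta_k.\tag{11}
$$
All predictors take values in $[-DL,DL]$. Let $\Psi(t,y)$ be the point $y'$ of this interval that minimizes
$$
\big|\tilde C(\Phi(t),\tilde u_1(y'))-C(\Phi(t),u_1(y))\big|.
$$
By A4 and A5, the derivative of the first term in $y'$ is bounded away from zero when $t$ is bounded. Hence $\Psi$ is continuous and $\|\tilde\eta_2-\Psi(\eta_1,\eta_2)\|\lesssim\Delta_0+\Delta_1$. Lemma 7 gives bounded numbers $a,b,c$, which we may assume convergent, such that
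$$
\|\tilde\eta_2-c-b\eta_1-a\eta_2\|\lesssim\Delta_0+\Delta_1.\tag{12}
$$

*Step 2: elimination of the copula.* By A3, the limit of $(\eta_1,\eta_2)$ has a nonzero Jacobian in two coordinates at an interior point. Apply the inverse function theorem there. For large $n$, and with the other coordinates anywhere in a fixed small box, the image of $(\eta_1,\eta_2)$ covers a fixed open rectangle $T\times I$. The Jacobians are bounded, so $\|F\|_{L^2(T\times I)}\lesssim\|F(\eta_1,\eta_2)\|$ for continuous $F$. Put
$$
E_k(t,y)=\tilde C\big(\Phi(t),\tilde u_k(c+bt+ay)\big)-C\big(\Phi(t),u_k(y)\big).
$$
By (11) and (12), $\|E_k\|_{L^2(T\times I)}\lesssim\Delta_0+\Delta_1+\Delta_k$. Since $u_{k+1}\circ s_k=u_k$,
$$
E_{k+1}(t,s_k(y))-E_k(t,y)=M_k(t,y)R_k(t,y),\tag{13}
$$
where $M_k$ is the average of $\partial_v\tilde C(\Phi(t),\cdot)$ between the two terms of (10). By A4 and A5, $M_k$ is bounded away from zero. Therefore
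$$
\|R_k\|_{L^2(T\times I_k)}\lesssim\Delta_0+\Delta_1+\Delta_k+\Delta_{k+1}.\tag{14}
$$

*Step 3: identification.* For Theorem 1, take constant sequences. All $\Delta_k$ vanish, so $R_k=0$. Lemma 3, applied at each $t\in T$, gives $a=1$ and $\tilde u_k(c+bt+\cdot)=(\tilde\pi/\pi)u_k$. The right side does not depend on $t$, so $b=0$. Together with (12), this proves Theorem 1.

*Step 4: stability.* If (i) fails, there are sequences with $H_n\to H_0$ and
$$
d_n:=d(\eta_2,\tilde\eta_2)>n\sum_{k\le n}\Delta_k .
$$
Then $\Delta_k=o(d_n)$ for every $k$. By (14) and Lemma 6 with $\ell=0$, we have $|a_n-1|+|b_n|=o(d_n)$. Now (12) gives $d_n=o(d_n)$, a contradiction. When $H$ is known, take $d_n=\|\tilde\eta_2-\eta_2\|$ and use the last assertion of Lemma 6.

*Step 5: upper bound.* Fix $k$. The arguments of $C$ in (4) stay in a compact subset of $(0,1)^2$. By (5), every derivative of $u_k$ is bounded uniformly in $H$. A Hölder ball of order $\sigma$ in dimension $j$ has sup-norm entropy $O(\epsilon^{-j/\sigma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\{G_k:\theta\in\Theta\}$ has entropy at most $A_k\epsilon^{-1/\nu}$ for all $\epsilon>0$, for some $A_k\ge1$.

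Take $\bar\omega_k=16^{-k}A_k^{-2\nu}$ and cover the $k$th class to accuracy $2^{-k}\bar\omega_k^{-1/2}\epsilon$. Summing the entropies gives $\log|\Theta(\epsilon)|\lesssim\epsilon^{-1/\nu}$.

For a candidate $\tilde\theta$, let $\xi_i$ be the $i$th summand of (6) minus its value at the true $\theta$. Then
$$
|\xi_i|\le2,\qquad \mathbb E\xi_i=Q(\tilde\theta):=\sum_k\omega_k\mathbb E(\tilde G_k-G_k)^2(X),\qquad \mathbb E\xi_i^2\le8Q(\tilde\theta).
$$
Bernstein's inequality gives $\mathbb P\{Q(\tilde\theta)/2-\bar\xi>t\}\le e^{-c_0nt}$, where $\bar\xi$ is the sample mean and $c_0>0$ is an absolute constant. Take a union bound over the net, and compare $\hat\theta$ with the net point nearest to $\theta$. This yields
$$
\mathbb E\,Q(\hat\theta)\lesssim\epsilon^2+\frac{1+\log|\Theta(\epsilon)|}{n}.
$$
With $\epsilon=n^{-\nu/(2\nu+1)}$, parts (ii) and (iv) follow from Step 4 and A1.

*Step 6: lower bound.* Start from the point described in (iii). Let $\psi\in C_c^\infty(0,1)$ be nonzero with integral zero, and let $N\asymp n^{1/(2\nu+1)}$. Add to $\eta_{21}$ the functions
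$$
\tau N^{-\nu}\sum_{l=0}^{N-1}\sigma_l\,\psi(Nx_1-l),\qquad\sigma\in\{0,1\}^N.
$$
For small fixed $\tau$ these parameters remain in $\Theta$. By convexity and A5, the Kullback–Leibler divergence between the laws (2) at bounded $y$ and $y'$ is $O((y-y')^2)$. Two samples whose vectors $\sigma$ differ in one place therefore have divergence $O(n\tau^2N^{-2\nu-1})=O(\tau^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of order at least $N^{-2\nu}$. $\square$

**Proof of Theorem 3.** Put $\|F\|_*=\sup_{\chi\in\mathcal B}|\int F\chi|$. We first prove (8) with $|\tilde\beta-\beta|$ on the left and $\|\cdot\|_*$ on the right. If this fails, we obtain convergent sequences with $H_n\to H_0$, $d_n=|\tilde\beta-\beta|>0$ and $\|\tilde G_k-G_k\|_*=o(d_n)$ for every $k$.

Test $\tilde G_0-G_0$ against the normalized affine function $\tilde\eta_1-\eta_1$. This shows that $\tilde\eta_1-\eta_1=o(d_n)$ uniformly. The function on the left of (11) is therefore $o(d_n)$ in $\|\cdot\|_*$.

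Write $\tilde\beta=b\alpha+a\beta+w$ with $w$ orthogonal to $\alpha$ and $\beta$. The numbers $a,b$ are bounded. If $w\ne0$, the derivative of the function in (11) for $k=1$, in the direction $w/|w|$, is at least a constant times $|w|$. Integration by parts against a fixed nonnegative bump gives $|w|=o(d_n)$. Thus $\tilde\eta_2=c+b\eta_1+a\eta_2+o(d_n)$ uniformly, and $\|E_k(\eta_1,\eta_2)\|_*=o(d_n)$.

Take $T\times I$ as in Step 2. Use test functions $\chi(\eta_1,\eta_2)$ multiplied by a fixed bump in the other $D-2$ coordinates. An affine change of variables shows that $E_k=o(d_n)$ in the dual norm of $C_c^J(T\times I)$. Since $2\nu>J+1$, the function $1/M_k$ in (13) is bounded in $C^J$. Hence $R_k=o(d_n)$ in the dual norm of $C_c^J(T\times I_k)$, and so in $W^{-J-2}(T\times I_k)$ by Sobolev embedding. Lemma 6 gives $|a-1|+|b|=o(d_n)$, and hence the contradiction $d_n=o(d_n)$.

For each $k$, the products $G_k\chi$ with $\theta\in\Theta$ and $\chi\in\mathcal B$ lie in a fixed ball of $C^J$. Since $J>D/2$, its entropy integral is finite. By the maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1), the expected supremum of the centred sample mean in the $k$th term of (7) is at most $A_k'n^{-1/2}$. Reduce $\bar\omega_k$ so that $\sum_k\bar\omega_kA_k'<\infty$. The population version of (7) at $\hat\theta$ then has expectation $O(n^{-1/2})$. The reciprocal of the density of $X$ is bounded in $C^J$, so $\mathbb E\|\hat G_k-G_k\|_*=O(n^{-1/2})$ for $k\le m$. The stability bound completes the proof. $\square$

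**Proof of Theorem 4.** Put $g_0=\tilde C(p_0,\cdot)^{-1}\circ C(p_0,\cdot)$. By the positivity assumption, $g_0$ and its inverse are increasing and absolutely continuous. By (4), $\tilde\eta_2=\varphi(\eta_2)$ on $\mathcal X_0$, where $\varphi=\tilde u_1^{-1}\circ g_0\circ u_1$. Moreover, $\tilde u_k\circ\varphi=g_0\circ u_k$ on $\eta_2(\mathcal X_0)$ for all $k\ge1$.

Thus $\varphi$ is locally absolutely continuous, and $\varphi(s_k(y))=\tilde s_k(\varphi(y))$ for interior $y$ and large $k$. By Lemma 1,
$$
\tilde h_k(\varphi(y))/h_k(y)\to\varphi'(y)\in(0,\infty)\qquad\text{for almost every }y.
$$
By Lemma 2, $\lambda$ and $\tilde\lambda$ are therefore both infinite or both finite.

Suppose that both are infinite. Then $\sum_{k<n}h_k(y)\sim-\log f_n(y)$, which grows faster than $n$. Also $(\log f_n)'=O(n)$ locally uniformly, by (5). These sums are thus asymptotically equivalent at any two points, in each model. Hence $\varphi'$ is almost everywhere constant, $\varphi$ is affine, and Lemma 3 gives the first alternative.

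Suppose that both are finite. A primitive of $1/h$ is $\Lambda(y)=y$ if $\lambda=0$, and $\Lambda=-\log\log(1/q)$ otherwise. From $\varphi'=\tilde h(\varphi)/h$ we get $\tilde\Lambda\circ\varphi=\Lambda+\text{const}$. So $\varphi$ extends to an analytic increasing bijection of $\mathbb R$, and the first part of Lemma 3 applies. If $\varphi$ is affine, we are done as before. Up to exchanging the two models, two cases remain.

For both we use an expansion as $y\to-\infty$. When $0<\lambda<\infty$, the moments $m_k$ of $H$ are finite, and (2) gives
$$
u_k=\frac{m_k\lambda^k}{k!}\,q^k\{1+e_kq+O(q^2)\},\qquad e_k=k\Big(1-\frac{\lambda m_{k+1}}{(k+1)m_k}\Big).\tag{15}
$$

*Case 1: $\lambda=0<\tilde\lambda$.* Here $\log\tilde q(\varphi(y))=-Ae^{-y}$ for some $A>0$. Fix $k\ge k_0$ and put $y'=s_k^{-1}(y)$. The identity $\tilde u_k(\varphi(y'))=\tilde u_{k+1}(\varphi(y))$ and (15) give $ke^{-y'}=(k+1)e^{-y}+O(1)$. Thus $y-y'\to\log(1+1/k)$ as $y\to-\infty$.

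Choose $\epsilon$ with $\log(1+1/k)<\epsilon<1/k$. For all $y$ below some $\bar y$, (5) gives $u_k'(y)\le k\{u_k(y)-u_k(y-\epsilon)\}$. Integrating over $(-\infty,\bar y]$,
$$
u_k(\bar y)\le k\int_{\bar y-\epsilon}^{\bar y}u_k\le k\epsilon\,u_k(\bar y)<u_k(\bar y),
$$
which is impossible.

*Case 2: $\lambda,\tilde\lambda>0$ and $\tilde q\circ\varphi=q^a$ with $a>1$.* By (15), the function $g$ of Lemma 3 satisfies, for every $k\ge k_0$,
$$
g(u)/u^a=A\{1-A_ke_ku^{1/k}+o(u^{1/k})\}\qquad(u\to0),
$$
with constants $A,A_k>0$. Since $u^{1/(k-1)}=o(u^{1/k})$, comparison of successive indices forces $e_k=0$ for $k>k_0$. Hence $z^{k_0+1}H(dz)$ has the moments of a multiple of $z^{k_0+1}e^{-\lambda z}dz$. The gamma law is determined by its moments, so $H$ has the stated form and $u_k=\pi q^k$.

It follows that $\tilde u_k=g(\pi(\tilde q^{\,k})^{1/a})$ is one and the same function of $\tilde q^{\,k}$ for all $k\ge k_0$. The same comparison gives $\tilde e_k=0$ for $k>k_0$, so $\tilde H$ has the stated form too. $\square$

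**Remark.** With $\nu=p+1$, where $p$ is the spline degree, the rate in Theorem 2 is $n^{-(2p+2)/(2p+3)}$. This is the order given by Wojtyś and Marra (2015) for a parametric copula and a known outcome family. The bound (8) involves finitely many counts and selection probabilities bounded away from one. The rate is therefore attained with bounded covariates and top-coded outcomes.

## 6 Examples

### 6.1 Geometric counts

Let $H$ be exponential and $C(u,v)=uv$, so that $G_k=pq^k$ with $q=q(\eta_2)$. The Gumbel–Barnett copula is $\tilde C(u,v)=uv^{1-\vartheta\log u}$, with $0<\vartheta\le1$. It gives the same $G_k$ when $q$ is replaced by $q^{1/(1-\vartheta\log p)}$. The two models have different laws of the positive counts, so the exception in Theorem 4 cannot be removed. By Theorem 1, additivity together with A3 removes it.

### 6.2 Extra zeros

Let $C(u,v)=uv$ and let the predictors be bounded. Choose $v_0<1$ above all values of $p$ and $u_1(\eta_2)$. Choose a smooth $\psi$ with $\psi(v)=v$ on $[0,v_0]$ and $\psi(1)=0$. For small $\epsilon>0$,
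$$
\tilde C(u,v)=uv+\epsilon\psi(u)\psi(v)
$$
is a smooth copula with positive density. Obtain $\tilde H$ from $H/(1+\epsilon)$ by placing the remaining mass at zero. With the same predictors, $\tilde G_k=G_k$ for every $k$. The factor $\tilde\pi/\pi$ in Theorem 1 is therefore unavoidable, and the level of the population mean is not identified in general.

## 7 Discussion

Under the assumptions of Theorem 2, the covariate effects in a selected mixed Poisson sample can be estimated at the rate available without selection. This requires no parametric copula, no parametric mixing distribution and no excluded covariate. Three points should be kept in mind.

- The copula joins selection to the count itself, as in Wojtyś and Marra (2015), and does not vary with the covariates. If selection is instead joined only to the heterogeneity term, as in Terza (1998), the example of Section 2 shows that an unknown copula leaves the effects unidentified.

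- The integer $m$ and the constant $A$ come from a compactness argument. They are not explicit, and they may be large when $\eta_2$ varies little along level sets of $p$.

- The estimators (6) and (7) establish which rates are attainable. We have not studied their computation or their finite-sample behaviour.

It remains open whether Theorems 2 and 3 hold for every mixing distribution satisfying A5. Limit distributions, and the performance of penalized likelihood with a spline copula, are natural next questions.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Let $\Gamma_k$ be a gamma variable with shape $k$ and unit scale. For $\rho>1$ put
$$
D_k(x)=\mathbb P(\Gamma_{k+1}\le\rho x)-\mathbb P(\Gamma_k\le x)=\int_x^{\rho x}\frac{t^ke^{-t}}{k!}\,dt-\frac{x^ke^{-x}}{k!}.
$$
Then $u_{k+1}(y+\log\rho)-u_k(y)=\int D_k(ze^y)\,H(dz)$, and
$$
D_k'(x)=\frac{x^{k-1}e^{-x}}{(k-1)!}\Big\{\frac{\rho^{k+1}xe^{-(\rho-1)x}}{k}-1\Big\}.
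$$
The term in braces is unimodal and negative near $0$ and $\infty$, and $D_k(0)=D_k(\infty)=0$. So $D_k$ decreases, increases and then decreases to zero. In particular, $(x-x_0)D_k(x)\ge0$ for some $x_0$ and all $x\ge0$.

Take $\log\rho=s_k(y)-y$, so that $\int D_k(ze^y)H(dz)=0$. The integral formula shows that, for $x>0$,
$$
(k+1)D_{k+1}(x)>xD_k(x)\ge x_0D_k(x).
$$
Integrating gives $u_{k+2}(s_k(y))>u_{k+1}(y)$, that is, $s_{k+1}(y)<s_k(y)$.

Now fix $y$ and any $\rho>1$. Choose $\epsilon>0$ such that $ze^y\in[2\epsilon,1/\epsilon]$ has positive $H$-probability. For large $k$ the term in braces is at least $1$ on $[\epsilon,1/\epsilon]$. Hence $D_k\ge-\epsilon^k/k!$ everywhere, while
$$
D_k\ge\{e^{-2\epsilon}(2^k-1)-1\}\,\epsilon^k/k!\qquad\text{on }[2\epsilon,1/\epsilon].
$$
The integral of $D_k(ze^y)$ is therefore eventually positive, and $s_k(y)<y+\log\rho$. Convergence is locally uniform because the $s_k$ are monotone. $\square$

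**Proof of Lemma 2.** The series $\sum_kf_k(y)w^k=\int\exp\{ze^y(w-1)\}H(dz)$ has radius of convergence $1/q(y)$. So the limit of $r_k(y)$ is $q(y)$. The function $(k+1)e^{-y}r_k(y)$ is the mean of the law proportional to $z^k\exp(-ze^y)H(dz)$, and is therefore nonincreasing in $y$. Hence $r_k\to q$ locally uniformly.

By (5), $(\log f_{k+1})'=k(1-q+o(1))$ locally uniformly, and
$$
f_k(y)=u_{k+1}(s_k(y))-u_{k+1}(y)=(k+1)\int_y^{s_k(y)}f_{k+1}.\tag{16}
$$
With Lemma 1, this gives
$$
\frac1{r_k(y)}=\Big(1+\frac1k\Big)\int_0^{h_k(y)}\exp\{(1-q(y)+o(1))t\}\,dt,
$$
where $o(1)$ is uniform in $t$ and locally uniform in $y$. Part (a) follows, with locally uniform convergence.

For (b), suppose first that $\lambda<\infty$. Then $r_k$ is bounded below, $y'-y=O(1/k)$ and $(\log f_{k+1})'=O(k)$, which gives the bound. If $\lambda=\infty$, then $f_{k+1}'\ge(k+1)f_{k+1}/2$ on compact sets for large $k$. By (16), $f_k(y)\le2f_{k+1}(s_k(y))\le2f_{k+1}(y')$. $\square$

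The next two proofs use the chord slope
$$
S_kg(y)=\frac{g(u_k(y))-g(u_{k+1}(y))}{f_k(y)}.
$$
Fix a level $u$ and put $y_k=u_k^{-1}(u)$. We have $0<f_k(y_k)\le k^ke^{-k}/k!\to0$. If $g$ is $C^2$ near $u$, Taylor's formula gives
$$
S_kg(y_k)=g'(u)-f_k(y_k)\{g''(u)/2+o(1)\}.\tag{17}
$$

**Proof of Lemma 3.** The identities extend to $\mathbb R$ by analyticity, and they say that $g$ does not depend on $k$.

Let $\varphi(y)=ay+c$. Since $\tilde u_{k+1}<\tilde u_k$ and $s_k(y)>y$, we must have $a>0$, and so $g'>0$. Differentiating $g\circ u_k=\tilde u_k\circ\varphi$ and using (5) for both models gives $g'(u_k)=aS_kg$. By (17), first $a=1$ and then $g''=0$. As $g$ maps $(0,\pi)$ onto $(0,\tilde\pi)$, we have $g(u)=\tilde\pi u/\pi$.

In particular, $\tilde f_{k_0}(\cdot+c)=(\tilde\pi/\pi)f_{k_0}$. By uniqueness of Laplace transforms, the image of $\tilde H$ under $z\mapsto e^cz$ equals $(\tilde\pi/\pi)H$ on $(0,\infty)$. This proves the identity for all $k\ge1$. $\square$

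**Proof of Lemma 4.** Successive intervals $u_k(I)$, $k\ge k_0$, overlap, and their union is an interval $(0,u^*)$. Define $g$ on it by $g\circ u_k=V_k$. This is consistent. Indeed, if $u_k(y)=u_l(y')$ with $k<l$ and $y,y'\in I$, then the points $y,\ s_k(y),\ s_{k+1}(s_k(y)),\dots,y'$ increase and so stay in $I$, and the second equation in (9) applies at each step. The function $g$ is smooth, and the first equation in (9) reads
$$
S_kg(y)=g'(u_k(y))-\delta,\qquad y\in I,\ k\ge k_0.\tag{18}
$$
To use (17) we must extend (18) beyond $I$. We do so by proving that $g$ is analytic.

*Growth.* Fix $y_-<y_+$ in $I$. Take $k_1\ge k_0$ so large that $s_k(s_k(y_-))\le y_+$ and Lemma 2(b) holds on $[y_-,y_+]$, with bound $A$, for all $k\ge k_1$. Put
$$
B_k=\sup\{|g(u)|:u_k(y_-)\le u\le u_{k_1}(y_+)\}.
$$
Every $w\in[u_{k+1}(y_-),u_k(y_-))$ equals $u_{k+1}(y)$ for some $y\in[y_-,s_k(y_-))$. Set
$$
u=u_k(y)=u_{k+1}(s_k(y)),\qquad w^+=u_{k+2}(s_k(y)).
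$$
By Lemma 1, $w<w^+<u$. Also $|g(u)|\le B_k$.

Apply (18) at $(k,y)$ and at $(k+1,s_k(y))$. The chords of $g$ over $[w,u]$ and $[w^+,u]$ have the same slope, so
$$
|g(w)|+B_k\le\Big(1+\frac{w^+-w}{u-w^+}\Big)\big(|g(w^+)|+B_k\big).
$$
By Lemma 2(b), $u-w^+=f_{k+1}(s_k(y))\ge f_k(y_-)/A$. The first factor on the right equals $f_k(y)/f_{k+1}(s_k(y))$, so it is at most $A$.

Iterate $w\mapsto w^+$. The increment is continuous and positive on the closed interval $[u_{k+1}(y_-),u_k(y_-)]$. Hence the iterates reach $[u_k(y_-),u_{k_1}(y_+)]$ after finitely many steps. The increments before the last sum to at most $f_k(y_-)$, so the product of all the factors is at most $Ae^A$. Thus $B_{k+1}\le2Ae^AB_k$, and $\sup_{[y_-,y_+]}|V_k|$ grows at most exponentially in $k$.

*Analyticity.* The functions $\bar V_k(y)=V_k(y)-\delta yu_k'(y)$ also grow at most exponentially. They satisfy $\bar V_k'=k(\bar V_k-\bar V_{k+1})$. With $\mu=e^y$, put $F_k(\mu)=k!\,\mu^{-k}(\bar V_k-\bar V_{k+1})$. Then $dF_k/d\mu=-F_{k+1}$. Consequently, for some $A'$,
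$$
|F_{k_0}^{(j)}|\le(A')^{j+1}j!\qquad\text{on }[e^{y_-},e^{y_+}],\quad j\ge0.
$$
So $F_{k_0}$ is analytic, and hence so is every $V_k$. Since $y_\pm$ were arbitrary, $g$ is analytic on $(0,u^*)$.

*Conclusion.* Identity (18) now extends to all $y$ with $u_k(y)<u^*$. Applying (17) at each level $u<u^*$ gives $\delta=0$ and then $g''=0$. $\square$

**Proof of Lemma 5.** We use standard properties of the spaces $W^j$, $j\in\mathbb Z$, on bounded intervals. Restriction, multiplication by a smooth function and composition with a smooth diffeomorphism are bounded operations, and
$$
\|V\|_{W^{j+1}}\asymp\|V\|_{W^j}+\|V'\|_{W^j}.
$$
The intervals and diffeomorphisms below converge as $n\to\infty$, so all constants are uniform. We drop $n$, write $v=V_{k_0}$, and say "bounded" for "bounded uniformly in $n$".

The differential equations show that $V_k$ is bounded in $W^{-(k-k_0)}(I)$. On any subinterval $B$ and for $j\ge0$, they also give
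$$
v\text{ is bounded in }W^j(B)\iff V_k\text{ is bounded in }W^{j-(k-k_0)}(B).
$$
The forward implication follows by differentiation. For the converse, suppose that $V_{l+1}$ is bounded in $W^i(B)$ and $V_l$ in $W^{i'}(B)$, with $i'\le i$. Then $V_l'$ is bounded in $W^{i'}(B)$, so $V_l$ is bounded in $W^{i'+1}(B)$. Repeating this bounds $V_l$ in $W^{i+1}(B)$, and we descend from $l=k-1$ to $l=k_0$.

Let $k\ge k_0+\ell+1$, $j\in\{0,1\}$ and $B\subset I_k$. The residual $V_{k+1}\circ s_k-V_k$ is bounded in $W^{j-(k-k_0)}(B)$. Applying the equivalence to $V_k$ on $B$ and to $V_{k+1}$ on $s_k(B)$ yields
$$
v\text{ is bounded in }W^j(B)\iff v\text{ is bounded in }W^{j+1}(s_k(B)).\tag{19}
$$
A step to the right gains one derivative and a step to the left loses one, whatever its length. We take two short steps to the right and one long step back.

Write $I=(y_-,y_+)$ and fix $k$ as above. By Lemma 1, choose $l>k$ such that, for the limit $H$ and hence for large $n$,
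$$
s_l(s_l(y_-))<\min\{s_k(y_-),s_k^{-1}(y_+)\}.
$$
Two applications of (19) with index $l$ bound $v$ in $W^1(s_l(y_-),y_+)$ and then in $W^2(s_l(s_l(y_-)),y_+)$. The last interval contains $(s_k(y_-),y_+)$. So (19) with index $k$ bounds $v$ in $W^1(y_-,s_k^{-1}(y_+))$. The two intervals with $W^1$ bounds overlap and cover $I$. Hence $v$ is bounded in $W^1(I)$.

By Rellich's theorem, $v$ converges in $L^2(I)$ along a subsequence, on which we may also assume $\delta_n\to\delta$. Each $V_k^n$ then converges in $W^{-(k-k_0)}(I)$, and the limits satisfy (9) as distributions. For the limits the residuals vanish, so (19) holds for every $j\ge0$ as a statement about membership. The same three steps show that $v\in W^j(I)$ implies $v\in W^{j+1}(I)$. The limits are therefore smooth. $\square$

**Proof of Lemma 6.** Let $(a,b,c)$ be the limit of $(a_n,b_n,c_n)$. The limit of $R_k^n$ vanishes on $T\times I_k$. By Lemma 3, $a=1$ and $\tilde u_k(c+bt+\cdot)=\kappa u_k$ for all $t\in T$, where $\kappa=\tilde\pi/\pi$. Hence $b=0$.

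Fix a probability density $\chi\in C_c^\infty(T)$ and put
$$
w_k^n(y)=\int\chi(t)\,\tilde u_k^n(c_n+b_nt+a_ny)\,dt.
$$
Then $(w_k^n)'=a_nk(w_k^n-w_{k+1}^n)$ and $w_k^n\to\kappa u_k$. Moreover, $w_{k+1}^n\circ s_k^n-w_k^n=o(d_n)$ in $W^{-\ell}(I_k^n)$.

Let $\kappa_nu_{k_0}^n+\kappa_n'$ be the projection of $w_{k_0}^n$ on $\operatorname{span}\{1,u_{k_0}^n\}$ in $L^2(I)$. Then $\kappa_n\to\kappa$. Put
$$
\tau_n=|a_n-1|+\|w_{k_0}^n-\kappa_nu_{k_0}^n-\kappa_n'\|_{L^2(I)}.
$$
Suppose that $\tau_n/d_n$ is bounded away from zero along a subsequence. Then
$$
V_k^n=\frac{w_k^n-\kappa_nu_k^n-\kappa_n'}{\tau_n},\qquad\delta_n=\frac{\kappa_n(a_n-1)}{\tau_n}
$$
satisfy the hypotheses of Lemma 5. The resulting solution of (9) has $V_{k_0}$ orthogonal to $1$ and $u_{k_0}$, and $|\delta|/\kappa+\|V_{k_0}\|_{L^2(I)}=1$. This contradicts Lemma 4. Hence $\tau_n=o(d_n)$.

Let $I'$ be an open interval with closure in $I$. On $I'$ the function $u_{k_0}'$ is not in $\operatorname{span}\{1,u_{k_0}\}$. Otherwise, by analyticity, $u_{k_0}$ would be a bounded nonconstant solution on $\mathbb R$ of a first-order linear equation with constant coefficients, which is impossible. By Taylor's formula, every sequence $\epsilon_n\to0$ therefore satisfies, for large $n$,
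$$
\operatorname{dist}_{L^2(I')}\big(u_{k_0}^n(\cdot+\epsilon_n),\ \operatorname{span}\{1,u_{k_0}^n\}\big)\gtrsim|\epsilon_n|.\tag{20}
$$

Choose $\chi$ and $t_0\ne0$ so that $\chi(\cdot-t_0)$ is also supported in $T$. Using this second density replaces $w_{k_0}^n$ by its translate by $\epsilon_n=b_nt_0/a_n$. The bound $\tau_n=o(d_n)$ holds for both densities, so the distance in (20) is $o(d_n)$. Thus $b_n=o(d_n)$.

Finally, if $\tilde H_n=H_n$, then $\kappa=1$ and $c=0$. Also $w_{k_0}^n=u_{k_0}^n(\cdot+c_n)+o(d_n)$ uniformly on $I$. Applying (20) with $\epsilon_n=c_n$ gives $c_n=o(d_n)$. $\square$

**Proof of Lemma 7.** By uniform approximation we may assume $\Psi\in C^1$. Put $\epsilon=\|\zeta-\Psi(\eta_1,\eta_2)\|$ and write $\zeta=\sum_j\zeta_j(x_j)$. Number the covariates in A3 as $1,2,3$. By A2 the derivatives $\gamma_j'$ are equicontinuous. So there are probability densities $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,1)$, with uniformly bounded $C^1$ norms, such that the vectors $v_j=\int\chi_j\gamma_j'$ satisfy $|\det(v_i,v_j)|\ge1/(2L)$ for $i\ne j$.

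Choose $a,b$ so that $\zeta-b\eta_1-a\eta_2$ has $j$th partial derivative orthogonal to $\chi_j$ for $j=1,2$. Integration by parts shows that $|a|+|b|\lesssim\|\zeta\|$. Subtract $b\eta_1+a\eta_2$ from both $\zeta$ and $\Psi(\eta_1,\eta_2)$. We may then assume $\int\chi_1\zeta_1'=\int\chi_2\zeta_2'=0$.

In three distinct coordinates $(x_i,x_j,x_l)$, let $N=\nabla\eta_1\times\nabla\eta_2$. Each component of $N$ is free of its own coordinate, and $N\cdot\nabla\Psi(\eta_1,\eta_2)=0$. For $\chi\in C_c^\infty((0,1)^3)$, integration by parts over $[0,1]^D$ therefore gives
$$
\Big|\int\chi\,N\cdot\nabla\zeta\Big|=\Big|\int\{\zeta-\Psi(\eta_1,\eta_2)\}\,N\cdot\nabla\chi\Big|\lesssim\epsilon\|\nabla\chi\|.
$$
Take $i,j\le3$ and $\chi=\chi_i(x_i)\chi_j(x_j)\psi(x_l)$ with $\psi\in C_c^\infty(0,1)$. By multilinearity,
$$
\left|\det\begin{pmatrix}\int\chi_i\zeta_i'&\int\chi_j\zeta_j'&\int\psi\zeta_l'\\[2pt] v_i&v_j&\int\psi\gamma_l'\end{pmatrix}\right|\lesssim\epsilon\|\psi'\|.
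$$
With $(i,j)=(1,2)$ this gives $|\int\psi'\zeta_l|\lesssim\epsilon\|\psi'\|$ for every $l\ge3$. In particular, $|\int\chi_3\zeta_3'|\lesssim\epsilon$. The choices $(i,j,l)=(2,3,1)$ and $(1,3,2)$ then give the same bound for $l=1,2$. The functions $\psi'$ are dense among the mean-zero functions in $L^2(0,1)$. Hence $\|\zeta_l-\int\zeta_l\|\lesssim\epsilon$ for all $l$, and we take $c=\int\zeta$. $\square$

## References

Azzalini, A., Kim, H.-M. and Kim, H.-J. (2019). Sample selection models for discrete and other non-Gaussian response variables. *Statistical Methods & Applications*, 28, 27–56.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 189–218.

Das, M., Newey, W. K. and Vella, F. (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies*, 70, 33–58.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 1199–1210.

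D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory*, 29, 213–224.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics*, 7, 561–589.

Genest, C. and Nešlehová, J. (2007). A primer on copulas for count data. *ASTIN Bulletin*, 37, 475–515.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica*, 47, 153–161.

Honoré, B. E. and Hu, L. (2020). Selection without exclusion. *Econometrica*, 88, 1007–1029.

Jochmans, K. (2015). Multiplicative-error models with sample selection. *Journal of Econometrics*, 184, 315–327.

Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Marra, G. and Wyszynski, K. (2016). Semi-parametric copula sample selection models for count responses. *Computational Statistics & Data Analysis*, 104, 110–129.

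Morozov, K. O. (2026). Poisson regression under multivariate sample selection. arXiv:2609.21056.

Nakai, I. (1994). Separatrices for non solvable dynamics on $\mathbb C,0$. *Annales de l'Institut Fourier*, 44, 569–599.

Newey, W. K. (2009). Two-step series estimation of sample selection models. *Econometrics Journal*, 12, S217–S229.

Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Smith, M. D. (2003). Modelling sample selection using Archimedean copulas. *Econometrics Journal*, 6, 99–123.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics*, 14, 590–606.

Terza, J. V. (1998). Estimating count data models with endogenous switching: sample selection and endogenous treatment effects. *Journal of Econometrics*, 84, 129–154.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 1185–1197.

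Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Willmot, G. E. (1990). Asymptotic tail behaviour of Poisson mixtures with applications. *Advances in Applied Probability*, 22, 147–159.

Wojtyś, M. and Marra, G. (2015). Copula based generalized additive models with non-random sample selection. arXiv:1508.04070.

Wojtyś, M., Marra, G. and Radice, R. (2018). Copula based generalized additive models for location, scale and shape with non-random sample selection. *Computational Statistics & Data Analysis*, 127, 1–14.

Wyszynski, K. and Marra, G. (2018). Sample selection models for count data in R. *Computational Statistics*, 33, 1385–1412.
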